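# How Many Teams Are Needed? The Price of Policy Consensus for Agents Coupled Through Additive Loads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consensus-based actor-critic methods give all members of a team the same policy. We ask how many teams are needed for this restriction to cost little. In our model, $N$ identical agents move independently and place integer loads, of size at most $B$, on $M$ targets. Their common reward is an average of arbitrary $[0,1]$-valued terms, each depending on the total loads of at most $r$ targets. For every policy class and every $N$, some assignment with $O(Mr\epsilon^{-2}\log^2(2MB/\epsilon))$ distinct policies is within $\epsilon$ of the best assignment of individual policies. Conversely, for small $\epsilon$ and $B$ polynomial in $M/\epsilon$, there are instances that require $\Omega(Mr/\epsilon)$ teams. The worst case for general rewards is thus quadratic in $M$, up to logarithms, whereas it is nearly linear for non-random loads. The upper bound is an existence result. It extends to finite missions with a commonly observed signal, at a cost polynomial in the number of signal histories.**

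***Index Terms*—Markov decision processes, consensus, parameter sharing, multi-agent coordination, integer Carathéodory theorem.**

## I. Introduction

Suppose that $N$ identical agents cooperate in a *Markov Decision Problem (MDP)* and are divided into $K$ teams, all members of a team using one policy. Large teams pool more experience and leave fewer parameters to learn. Small teams allow more specialization.

Pennesi and Paschalidis [1] met this trade-off when applying their *Distributed Actor-Critic (D-AC)* algorithm to reward collection by mobile sensors. In their experiments, agreement among all nodes lowered the collected reward, and dividing the nodes into teams recovered it. They suggested that the number of agents, the number of teams and the communication radius stand in some optimal relationship, and left its tuning to the designer. We study the relationship between the first two. Whatever the learning rule, consensus within $K$ teams cannot do better than the best assignment of $K$ policies. Must $K$ grow with $N$ for that assignment to be nearly optimal? If not, what determines it?

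Our main result answers both questions for agents that move independently and interact through a bounded reward. The reward depends on the total loads placed on $M$ targets, and it is an average of terms that each involve at most $r$ targets. *For a fixed small loss and polynomially bounded integer loads, the worst-case number of teams is $Mr$, up to logarithmic factors.* The upper bound does not depend on $N$, on the size of the MDP, or on the policy class. It assumes no smoothness, concavity or monotonicity. The lower bound holds even if teams may use any ergodic stationary policy. So about one team per target suffices for separable rewards, while general rewards can require about $M^2$ teams.

Sharing parameters within groups is common in multi-agent learning [2]. It is known that a single shared policy can be exponentially worse than individual policies [3], and curvature conditions under which heterogeneity helps are given in [4]. Mean-field theory shows that one policy, or one per prescribed cluster, is asymptotically optimal when the model depends continuously on the empirical distribution of the agents [5], [6]. This excludes rewards, such as exact quotas, for which one agent can matter in a large population.

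The closest quantitative results concern sums of vectors. If each policy produces a non-random load with entries at most $B$, the integer Carathéodory theorem of Eisenbrand and Shmonin [7] shows that $O(M\log(2MB))$ teams lose nothing. For random loads, Diakonikolas, Kane and Stewart [8] approximate any sum of Bernoulli variables using $O(\log(1/\epsilon))$ distinct parameters. Multivariate structure theorems appear in [9], [10]. Their bounds grow at least polynomially with the number of values of a summand, which here is $(B+1)^M$, and the approximating summands need not be realizable by any policy. Our bound is polynomial in $M$, has the right exponent, and uses only policies already present.

The proof splits the population at random in two ways and joins the first part of one split to the second part of the other. This is a stochastic version of the exchange argument of [7]. The two splits are made to agree on a number of sampled loads, as in Babai and Kimmel's treatment of simultaneous messages [11]. The error is controlled by the conditioning argument of [12], [13]. The lower bounds rest on a birthday collision, as does the protocol of [14].

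Sec. II sets up the model. Sec. III develops the team reduction method and proves the upper bound. Sec. IV gives the lower bounds. Sec. V returns to the sensor network problem of [1], and Sec. VI concludes.

Notational Conventions: Vectors and matrices are in boldface, a prime marks a transpose, and $\preceq$ is the positive semidefinite order. A subscript $\mathscr{A}$ selects the coordinates, or the principal submatrix, indexed by the set $\mathscr{A}$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms.

## II. Preliminaries

Each agent controls its own copy of an MDP with finite state space $\mathscr{X}$ and finite action space $\mathscr{U}$. It uses a *randomized stationary policy (RSP)* from an arbitrary family $\{\mu_{\boldsymbol\theta}\}$.

**Assumption A**

(a) *Under every $\boldsymbol\theta$, the state-action chain has a single recurrent class, which is aperiodic. Its stationary law is $\eta_{\boldsymbol\theta}$.*

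(b) *The trajectories of the $N$ agents are independent.*

(c) *An agent at $(\mathbf x,\mathbf u)$ delivers a load $\boldsymbol\ell(\mathbf x,\mathbf u)\in\{0,\ldots,B\}^M$, where $B\ge1$. The common reward in a period is $c(\mathbf s)\in[0,1]$, where $\mathbf s$ is the sum of the $N$ loads.*

We say that $c$ has *order $r$*, with $1\le r\le M$, if it is a finite sum

$$c(\mathbf s)=\sum_\nu w_\nu c_\nu(\mathbf s_{\mathscr A_\nu}),\tag{1}$$

where $w_\nu\ge0$, $\sum_\nu w_\nu=1$, $0\le c_\nu\le1$ and $|\mathscr A_\nu|\le r$. Every reward has order $M$. The collected fraction $\sum_i\min(R^i,s_i)/\sum_iR^i$ of fixed target rewards $R^i$ has order one. Any symmetric $[0,1]$-valued function of the agents' states fits the model with $M=|\mathscr X|$ and $B=1$.

A *profile* is a list $(\boldsymbol\theta^1,\ldots,\boldsymbol\theta^N)$. Its *teams* are the classes of agents with equal parameters. Its long-run average reward is

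$$\overline\alpha=\mathbf E[c(\mathbf S)],\tag{2}$$

where $\mathbf S$ is a sum of $N$ independent loads, the $j$th drawn under $\eta_{\boldsymbol\theta^j}$. Let $\alpha_K$ be the supremum of $\overline\alpha$ over profiles with at most $K$ teams, and let $\alpha^*=\alpha_N$. The upper bound will use nothing about the MDP beyond (2).

We need four standard facts.

**Lemma II.1** *All random variables below have finite range.*

(a) *If $0\le f\le1$, then $|\sqrt{\mathbf E_Pf}-\sqrt{\mathbf E_Qf}|\le\sqrt{\mathrm{KL}(P\|Q)}$.*

(b) *If $\boldsymbol\sigma$ consists of independent fair bits and $p_j=\mathbf P[\sigma_j=1\mid T]$, then $2\sum_j\mathbf E(p_j-\frac12)^2\le I(\boldsymbol\sigma;T)$.*

(c) *An integer vector with covariance $\mathbf V$ has entropy at most $\frac12\ln\det(2\pi e(\mathbf I+\mathbf V))$.*

(d) *A finite family in $\mathbb R^q$ contains at most $q$ vectors of which every member is a linear combination with coefficients in $[-1,1]$.*

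Part (a) is the Euclidean triangle inequality together with $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. Part (b) follows from Pinsker's inequality and $\sum_jI(\sigma_j;T)\le I(\boldsymbol\sigma;T)$. For (c), add uniform noise on the unit cube and compare with a Gaussian [15]. For (d), take a basis of maximal volume in the span and use Cramer's rule [16].

The next lemma is a converse to (c), proved by Esseen's method [17]. Its error term does not depend on the number of summands.

**Lemma II.2** *Let $\mathbf Y$ be a sum of independent vectors in $\{0,\ldots,B\}^q$, with covariance $\mathbf V$. Then*
$$H(\mathbf Y)\ge\tfrac12\ln\det(\mathbf I+\mathbf V)-q\ln(5qB).$$

*Proof:* Put $\delta=1/(qB)$ and let $\|\boldsymbol\xi\|_\infty\le\delta$. If $\mathbf X$ is a summand and $\tilde{\mathbf X}$ an independent copy, then $|\boldsymbol\xi'(\mathbf X-\tilde{\mathbf X})|\le1$. Since $\cos t\le1-t^2/3$ on $[-1,1]$,
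$$|\mathbf Ee^{i\boldsymbol\xi'\mathbf X}|^2=\mathbf E\cos\big(\boldsymbol\xi'(\mathbf X-\tilde{\mathbf X})\big)\le e^{-2\boldsymbol\xi'\mathrm{Cov}(\mathbf X)\boldsymbol\xi/3}.$$
As $\|\boldsymbol\xi\|_2\le1$, the characteristic function of $\mathbf Y$ at $\boldsymbol\xi$ has modulus at most $e^{1/3}e^{-\boldsymbol\xi'(\mathbf I+\mathbf V)\boldsymbol\xi/3}$.

Now let $\boldsymbol\xi$ be the difference of two independent uniform vectors on $[0,\delta]^q$, independent of $\mathbf Y$. Its density is at most $\delta^{-q}$. Its characteristic function is nonnegative and equals one at the origin. Hence, for every $\mathbf y$,
$$\mathbf P[\mathbf Y=\mathbf y]\le\mathbf Ee^{i\boldsymbol\xi'(\mathbf Y-\mathbf y)}\le\frac{e^{1/3}\delta^{-q}(3\pi)^{q/2}}{\sqrt{\det(\mathbf I+\mathbf V)}}\le\frac{(5qB)^q}{\sqrt{\det(\mathbf I+\mathbf V)}}.$$
The claim follows from $H(\mathbf Y)\ge-\ln\max_{\mathbf y}\mathbf P[\mathbf Y=\mathbf y]$. ■

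## III. The Team Reduction Method

One round of the method consists of a splitting step and a recombination step. Throughout Secs. III-A and III-B we fix a profile with $K$ teams, where

$$K\ge8M\Lambda,\qquad\Lambda=6\ln(2KB).\tag{3}$$

In particular, $K\ge12M$. Team $j$ has $n_j$ members. The load of one member has mean $\bar{\boldsymbol\ell}_j$ and covariance $\boldsymbol\Sigma_j$.

### A. Splitting step

We divide the agents into two groups. Most teams go to one group or the other on a coin toss. A few teams are divided between the groups, which is what keeps $N$ out of the estimates.

Write each $n_j\boldsymbol\Sigma_j$ as $\sum_{i=1}^M\mathbf f_{ji}\mathbf f_{ji}'$, and apply Lemma II.1(d) to the family of all $\mathbf f_{ji}$. Let $\mathscr J_1$ be the set of at most $M$ teams that supply the selected vectors. Put $\boldsymbol\Sigma^\circ=\sum_{l\in\mathscr J_1}n_l\boldsymbol\Sigma_l$. The Cauchy–Schwarz inequality gives $\mathbf f_{ji}\mathbf f_{ji}'\preceq M\boldsymbol\Sigma^\circ$, so

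$$n_j\boldsymbol\Sigma_j\preceq M^2\boldsymbol\Sigma^\circ\quad\text{for all }j.\tag{4}$$

Next let $\mathbf v_j=n_j(1,\bar{\boldsymbol\ell}_j)\in\mathbb R^{M+1}$. The same lemma gives a nonempty set $\mathscr J_2$ of at most $M+1$ teams such that $\mathbf v_j=\sum_{l\in\mathscr J_2}\lambda_{jl}\mathbf v_l$ with $|\lambda_{jl}|\le1$. Teams outside $\mathscr J_1\cup\mathscr J_2$ are called *free*. At most $3M$ teams are not free, so at least $3K/4$ are free.

Draw an independent fair bit $\sigma_j$ for every free team, and define fractions $t_j$ as follows:

1) for a free team, $t_j=\sigma_j$;
2) for $l\in\mathscr J_1\setminus\mathscr J_2$, $t_l=1/2$;
3) for $l\in\mathscr J_2$, $t_l$ is the unique number in $[1/4,3/4)$ for which $d_l=t_l+\sum_{j\text{ free}}\sigma_j\lambda_{jl}$ is a multiple of $1/2$.

The first group receives $a_j(\boldsymbol\sigma)=\lfloor t_jn_j\rfloor$ members of team $j$, and the second group receives the rest. Let $\mathbf Y$ and $\mathbf Z$ be the total loads of the two groups. Given $\boldsymbol\sigma$, they are independent and $\mathbf Y+\mathbf Z$ has the law of $\mathbf S$.

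Define the *label* of the split to be
$$T_0=\Big((d_l)_{l\in\mathscr J_2},\ \textstyle\sum_ja_j(\boldsymbol\sigma)\Big).$$
It is a function of $\boldsymbol\sigma$, and its first component determines the vector

$$\sum_jt_j\mathbf v_j=\sum_{l\in\mathscr J_2}d_l\mathbf v_l+\frac12\sum_{l\in\mathscr J_1\setminus\mathscr J_2}\mathbf v_l.\tag{5}$$

**Lemma III.1 (Information in a Split)** *We have $H(T_0)\le M\Lambda$. For every set $\mathscr A$ of coordinates,*
$$I(\boldsymbol\sigma;\mathbf Y_{\mathscr A}\mid T_0)\le|\mathscr A|\Lambda,\qquad I(\boldsymbol\sigma;\mathbf Z_{\mathscr A}\mid T_0)\le|\mathscr A|\Lambda.$$

*Proof:* Since $|d_l|<K$, each $d_l$ takes at most $4K$ values. Rounding affects at most $3M$ teams. Therefore, by the first coordinate of (5), the size of the first group takes at most $3M$ values once the $d_l$ are fixed. Thus
$$H(T_0)\le(M+1)\ln(4K)+\ln(3M)\le M\Lambda.$$

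Let $\mathbf V=\sum_ja_j\boldsymbol\Sigma_j$ be the covariance of $\mathbf Y$ given $\boldsymbol\sigma$. For $l\in\mathscr J_1$ we have $a_l\ge n_l/4-1$ and $\boldsymbol\Sigma_l\preceq(MB^2/4)\mathbf I$. Hence $\boldsymbol\Sigma^\circ\preceq4\mathbf V+M^2B^2\mathbf I$, which gives

$$\mathbf I+\boldsymbol\Sigma^\circ\preceq4M^2B^2(\mathbf I+\mathbf V).\tag{6}$$

In the other direction, (4) gives $\mathbf V\preceq KM^2\boldsymbol\Sigma^\circ$. By (5), $\mathbf E[\mathbf Y\mid\boldsymbol\sigma]$ is within $3MB$, in each coordinate, of a function of $T_0$. The law of total covariance yields

$$\mathbf I+\mathrm{Cov}(\mathbf Y\mid T_0)\preceq KM^2\boldsymbol\Sigma^\circ+10M^3B^2\mathbf I\preceq KM^2B^2(\mathbf I+\boldsymbol\Sigma^\circ).\tag{7}$$

Both inequalities pass to principal submatrices. Bound $H(\mathbf Y_{\mathscr A}\mid T_0)$ from above by Lemma II.1(c) and (7). Bound $H(\mathbf Y_{\mathscr A}\mid\boldsymbol\sigma)$ from below by Lemma II.2 and (6). The terms $\frac12\ln\det(\mathbf I+\boldsymbol\Sigma^\circ_{\mathscr A})$ cancel in the difference, leaving
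$$I(\boldsymbol\sigma;\mathbf Y_{\mathscr A}\mid T_0)\le|\mathscr A|\ln\big(\sqrt{2\pi eK}\,MB\cdot2MB\cdot5MB\big)\le|\mathscr A|\Lambda,$$
where we used $M\le K/12$. The argument for $\mathbf Z$ is the same, since $n_l-a_l\ge n_l/4$ for $l\in\mathscr J_1$. ■

### B. Recombination step

Let $L=\lfloor K/(8M\Lambda)\rfloor$. By (3), $L\ge1$ and $L\ge K/(16M\Lambda)$. Given $\boldsymbol\sigma$, draw independent copies $\mathbf Y^1,\ldots,\mathbf Y^L$ of $\mathbf Y$, independently of $(\mathbf Y,\mathbf Z)$. For $0\le h<L$, put $T_h=(T_0,\mathbf Y^1,\ldots,\mathbf Y^h)$.

These records reveal only a small part of $\boldsymbol\sigma$. By conditional independence and Lemma III.1,

$$I(\boldsymbol\sigma;T_h)\le H(T_0)+h\,I(\boldsymbol\sigma;\mathbf Y\mid T_0)\le LM\Lambda\le K/8.\tag{8}$$

Nevertheless, one of them makes the two groups almost independent. For $|\mathscr A|\le r$, the chain rule and the data processing inequality give
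$$\sum_{h=0}^{L-1}I(\mathbf Y;\mathbf Z_{\mathscr A}\mid T_h)=I(\mathbf Y^1,\ldots,\mathbf Y^L;\mathbf Z_{\mathscr A}\mid T_0)\le I(\boldsymbol\sigma;\mathbf Z_{\mathscr A}\mid T_0)\le r\Lambda.$$
Averaging with the weights in (1), we can fix $h<L$ so that $T=T_h$ satisfies

$$\sum_\nu w_\nu I(\mathbf Y;\mathbf Z_{\mathscr A_\nu}\mid T)\le\frac{r\Lambda}{L}\le\frac{16Mr\Lambda^2}{K}.\tag{9}$$

Given $T$, draw a second split $\tilde{\boldsymbol\sigma}$ from the conditional law of $\boldsymbol\sigma$, independently of everything else. Join the first group of $\boldsymbol\sigma$ to the second group of $\tilde{\boldsymbol\sigma}$. The policy of team $j$ is then used by
$$n_j^+=a_j(\boldsymbol\sigma)+n_j-a_j(\tilde{\boldsymbol\sigma})$$
agents. The two splits have the same label, so $\sum_jn_j^+=N$. We have obtained a random profile. Let $\overline\alpha^+$ be its average reward and $K^+\le K$ its number of teams.

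**Lemma III.2 (One Round)** *Under (3),*
$$\mathbf P\Big[K^+\le\frac{15K}{16}\Big]\ge\frac1{16},\qquad\mathbf E\sqrt{1-\overline\alpha^+}\le\sqrt{1-\overline\alpha}+4\Lambda\sqrt{\frac{Mr}{K}}.$$

*Proof:* A free team disappears when $\sigma_j=0$ and $\tilde\sigma_j=1$. Let $p_j=\mathbf P[\sigma_j=1\mid T]$. By Lemma II.1(b) and (8),
$$\mathbf E[K-K^+]\ge\sum_{j\text{ free}}\mathbf E[p_j(1-p_j)]\ge\frac{3K}{16}-\frac12I(\boldsymbol\sigma;T)\ge\frac K8.$$
Since $0\le K-K^+\le K$, the first claim follows.

Let $\tilde{\mathbf Z}$ be a fresh sample of the load of the second group of $\tilde{\boldsymbol\sigma}$. Given both splits, $\mathbf Y+\tilde{\mathbf Z}$ has the law of the total load of the new profile. Given only $T$, the vectors $\mathbf Y$ and $\tilde{\mathbf Z}$ are independent, and $\tilde{\mathbf Z}$ has the conditional law of $\mathbf Z$.

Draw $\nu$ independently with probabilities $w_\nu$. Let $P$ be the law of $(\nu,T,\mathbf Y,\mathbf Z_{\mathscr A_\nu})$ and $Q$ the law of $(\nu,T,\mathbf Y,\tilde{\mathbf Z}_{\mathscr A_\nu})$. Then $\mathrm{KL}(P\|Q)$ is exactly the left-hand side of (9). The function $f(\nu,T,\mathbf y,\mathbf z)=1-c_\nu(\mathbf y_{\mathscr A_\nu}+\mathbf z)$ satisfies
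$$\mathbf E_Pf=1-\overline\alpha,\qquad\mathbf E_Qf=\mathbf E[1-\overline\alpha^+].$$
Lemma II.1(a) and Jensen's inequality give the second claim. ■

### C. The number of teams

Repeating the round produces losses that form a roughly geometric series, dominated by its last term.

**Theorem III.3 (Price of Consensus)** *There is an absolute constant $C$ with the following property. Let Assumption A hold, let $c$ have order $r$, let $K\ge1$, and put*
$$\Delta=C\ln(2KB)\sqrt{Mr/K}.$$
*For every profile, with reward $\overline\alpha$, there is a profile with at most $K$ teams that uses only policies of the given profile and whose reward $\hat\alpha$ satisfies $\sqrt{1-\hat\alpha}\le\sqrt{1-\overline\alpha}+\Delta$. In particular, for every $N$,*

$$\sqrt{1-\alpha_K}\le\sqrt{1-\alpha^*}+\Delta.\tag{10}$$

*Proof:* Take $C=2^{16}$ and let $\rho(x)=\ln(2xB)\sqrt{Mr/x}$. If $\Delta\ge1$, any one-team profile formed from the given policies will do. Assume therefore that $\rho(K)<1/C$, which forces $K>56$.

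For $x\ge28$ we have $\ln(2xB)\ge4$, so $x^{1/4}\rho(x)$ is nonincreasing. Thus $\rho$ decreases on $[K/2,\infty)$, and
$$\rho(15x/16)\ge(1+2^{-6})\rho(x)\quad\text{for }x\ge K.$$
Also, every $K'>K$ has $\rho(K')<1/C$ and hence satisfies (3).

Consider the finitely many profiles that use only the given policies. To such a profile, with reward $\alpha$ and $K'$ teams, assign the potential
$$\Psi=\sqrt{1-\alpha}-2^{15}\rho(\max\{K',K/2\}).$$
Suppose that $K'>K$ and perform one round. By Lemma III.2, the square root increases in expectation by at most $24\rho(K')$. The subtracted term never decreases, and it increases in expectation by at least
$$2^{15}\cdot2^{-4}\cdot2^{-6}\rho(K')=32\rho(K').$$
Some outcome of the round therefore has strictly smaller potential.

It follows that a minimizer of $\Psi$ has at most $K$ teams. Its potential is at most that of the given profile, which is at most $\sqrt{1-\overline\alpha}$. Hence
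$$\sqrt{1-\hat\alpha}\le\sqrt{1-\overline\alpha}+2^{15}\rho(K/2)\le\sqrt{1-\overline\alpha}+C\rho(K).$$
Letting $\overline\alpha$ approach $\alpha^*$ proves (10). ■

Inequality (10) implies

$$\alpha^*-\alpha_K\le\min\big\{2\Delta,\ 2\Delta\sqrt{1-\alpha^*}+\Delta^2\big\}.\tag{11}$$

So $O(Mr\epsilon^{-2}\log^2(2MB/\epsilon))$ teams suffice for a loss of at most $\epsilon\in(0,1)$. If $\alpha^*\ge1-\epsilon$, the factor $\epsilon^{-2}$ improves to $\epsilon^{-1}$.

The theorem also has a form that does not mention control.

**Corollary III.4 (Stochastic Integer Carathéodory Theorem)** *Let $\mathbf S$ be a sum of $N$ independent vectors in $\{0,\ldots,B\}^M$, and let $K\ge1$. The law of $\mathbf S$ is within total variation distance $2CM\ln(2KB)/\sqrt K$ of a mixture of laws of sums of $N$ independent vectors, where each sum draws its terms from at most $K$ of the original laws.*

*Proof:* The distance from the set of such mixtures is $\min_Q\max_{0\le c\le1}(\mathbf Ec(\mathbf S)-\mathbf E_Qc)$. Both variables range over polytopes, so the minimum and maximum can be interchanged. For each $c$, Theorem III.3 with $r=M$ bounds the inner minimum by $2\Delta$. ■

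## IV. Lower Bounds

In this section the policy class consists of all RSPs satisfying Assumption A(a). It includes every strictly positive RSP and every policy that always takes the same action.

The instances have $N$ actions and are best served by giving each action to one agent. With few teams, many actions are taken twice. Random transitions then expose one of these repetitions to the reward.

### A. Repeated actions

**Lemma IV.1** *Let $N$ agents choose independently among $N$ actions. Suppose that they form at most $N/2$ teams and that teammates choose with the same law. The number $D$ of actions chosen by nobody satisfies*
$$\mathbf ED\ge N/16,\qquad\mathbf P[D<N/32]\le e^{-N/512}.$$

*Proof:* Form $J\ge N/4$ disjoint ordered pairs of teammates. Let $q_u$ be the probability that action $u$ is chosen by the first member of some pair, so that $\sum_uq_u\le J$. The second members are an independent copy of the first members. The expected number of distinct actions among the paired agents is therefore
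$$\sum_u(2q_u-q_u^2)\le2\sum_uq_u-\frac1N\Big(\sum_uq_u\Big)^2\le2J-\frac{J^2}N.$$
The other agents add at most $N-2J$ actions, so $\mathbf ED\ge J^2/N\ge N/16$. One agent changes $D$ by at most one. The bounded differences inequality [18] gives $\mathbf P[D\le\mathbf ED-t]\le e^{-2t^2/N}$, and we take $t=N/32$. ■

We will also use a counting fact. If $n$ agents choose among $n$ actions and leave $D$ unused, then there are at least $D/2$ disjoint pairs of agents with equal actions. Indeed, an action chosen $t\ge1$ times contributes $t-1$ to $D$ and supplies $\lfloor t/2\rfloor$ pairs.

### B. Rewards of order $r$

**Theorem IV.2 (Matching Lower Bound)** *There is an absolute constant $\kappa>0$ such that the following hold.*

(a) *For all $1\le r\le M$ and $K\ge1$, there is an instance satisfying Assumption A, with a reward of order $r$, $N\le3K$ and $B\le(3K+1)^7$, in which*
$$\alpha^*=1,\qquad1-\alpha_K\ge\kappa\min\{1,Mr/K\}.$$

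(b) *If $r\ge10^4$ and $K\le Mr^3$, one can take $B=1$.*

(c) *If $r=M$, $K\to\infty$ and $K/M^2\to0$, the instances in (b) have $\alpha_K\to0$.*

*Proof:* Put $G=\min\{\lfloor M/r\rfloor,K\}$, $n=\lceil2K/G\rceil$ and $N=Gn$. Then

$$2K\le N\le3K,\qquad2\le n\le\max\{3,6Kr/M\}.\tag{12}$$

*The code.* We first construct an integer $m\ge\max\{2,r/200\}$ and vectors $\mathbf z_0,\ldots,\mathbf z_n\in\{0,\ldots,B\}^r$ with the following decoding property. The sum of a list of at most $N$ of these vectors determines the length of the list and the number of nonzero indices in it. If the latter number is at most $m$, the sum also determines those indices, with multiplicities.

For (a), let $m=2r$ and draw $\mathbf y_1,\ldots,\mathbf y_n$ independently and uniformly from $\{0,\ldots,(n+1)^4\}^r$. There are fewer than $(n+1)^{4r}$ pairs of distinct multisets of at most $m$ indices. Each pair has equal sums with probability less than $(n+1)^{-4r}$. So some choice makes all these sums distinct. Put $\mathbf y_0=\mathbf 0$ and
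$$\mathbf z_i=(N+1)^2\mathbf y_i+\big(1+(N+1)1_{\{i\ne0\}}\big)(1,0,\ldots,0).$$
The two required counts are the last two digits, in base $N+1$, of the first coordinate of the sum. Subtracting their contribution recovers the sum of the $\mathbf y_i$. All entries are at most $(N+1)^7$.

For (b), we use a coin-weighing construction in the manner of [19]. Let $m=\lfloor r/100\rfloor$ and $\mathbf z_i=(1,1_{\{i\ne0\}},\mathbf y_i)$, where $\mathbf y_0=\mathbf 0$ and the other $\mathbf y_i$ are independent and uniform in $\{0,1\}^{r-2}$. Two distinct multisets of size at most $m$ differ by an integer vector with $t$ nonzero entries, for some $1\le t\le2m$. Since $n\le6r^4$, there are at most $(2mn)^t\le r^{5t}$ such vectors.

By the Littlewood–Offord inequality of Erdős [20], a linear combination of $t$ fair bits with nonzero coefficients vanishes with probability at most $2^{-t}\binom t{\lfloor t/2\rfloor}\le(t+1)^{-1/2}$. Because $t/\ln(t+1)$ increases and $2m+1\ge\sqrt r$, we have
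$$5t\ln r\le20m\ln(t+1)\le(r/5)\ln(t+1).$$
The probability that two sums coincide is thus at most
$$\sum_{t=1}^{2m}r^{5t}(t+1)^{-(r-2)/2}\le\sum_{t\ge1}(t+1)^{1-3r/10}<1,$$
so a suitable code exists.

*The instance.* The actions are the pairs $(g,i)$ with $1\le g\le G$ and $1\le i\le n$. The states are the pairs $(g,i)$ with $0\le i\le n$. From any state, action $(g,i)$ leads to state $(g,i)$ with probability
$$p=\min\{1/2,\ m/(4n)\},$$
and otherwise to $(g,0)$. In the first case we say that the agent *announces* $i$.

Reserve $G$ disjoint blocks of $r$ coordinates. An agent in state $(g,i)$ puts the load $\mathbf z_i$ on block $g$ and nothing elsewhere. A block *succeeds* if its total is the sum of a list of $n$ code vectors in which no nonzero index is repeated. The reward is the fraction of successful blocks, and it has order $r$. If the agents use the $N$ distinct constant actions, every block succeeds after the first period. Hence $\alpha^*=1$.

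*Profiles with at most $K$ teams.* In stationarity, the actions of the preceding period satisfy the hypotheses of Lemma IV.1. Condition on these actions, and let $D_g$ be the number of unused actions of block $g$.

If the number of agents in block $g$ differs from $n$, the block fails. Otherwise it contains at least $D_g/2$ disjoint pairs with equal actions. With probability at least $1-e^{-p^2D_g/2}$, both members of some pair announce. Order the pairs and condition on which is the first to do so. This raises no other agent's probability of announcing. The expected number of other announcements in the block is therefore at most $np\le m/4$. By Markov's inequality, there are at most $m-2$ of them with probability at least $1/2$. In that event the decoding property shows that the block fails.

In both cases the conditional failure probability is at least
$$\frac12\big(1-e^{-p^2D_g/2}\big)\ge\frac{D_g}{2n}\big(1-e^{-p^2n/2}\big),$$
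by concavity and $D_g\le n$. Averaging over the blocks and the actions, and using Lemma IV.1, we get
$$1-\overline\alpha\ge\tfrac1{32}\big(1-e^{-p^2n/2}\big).$$
Now $p^2n=\min\{n/4,\ m^2/(16n)\}$. By (12) and $m\ge r/200$, this is at least an absolute constant times $\min\{1,Mr/K\}$. This proves (a) and (b).

In (c) there is one block and $n=N=2K$. By Chebyshev's inequality, more than $m$ agents announce with probability at most $1/m$. The tail bound in Lemma IV.1 then gives
$$\alpha_K\le e^{-N/512}+e^{-p^2N/64}+1/m,$$
and all three terms tend to zero. ■

Theorems III.3 and IV.2 together determine the worst-case value of $\sqrt{1-\alpha_K}-\sqrt{1-\alpha^*}$ over instances with $B\le(3K+1)^7$. For all $M$, $r$ and $K$, it is $\min\{1,\sqrt{Mr/K}\}$ up to a factor $O(\log2K)$.

### C. Point targets

In the preceding instances an agent loads many targets at once. One team per target can be insufficient even when every agent is at exactly one target.

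**Theorem IV.3 (Point Targets)** *Let $M\to\infty$ and $1\le K=o(M^{4/3})$. There are instances satisfying Assumption A, with at most $M$ states and a reward depending only on the number of agents in each state, in which $\alpha^*\to1$ and $\alpha_K\to0$.*

*Proof:* Let $h=\lfloor M/2\rfloor$ and $b=\lceil2K/h\rceil=o(M^{1/3})$. The states are $h$ *homes* and $h$ *outposts*, joined by a simple $b$-regular bipartite graph. The actions are its $N=hb\ge2K$ edges, and there are $N$ agents. Put
$$\lambda=(N/b^4)^{1/8},\qquad p=\lambda/\sqrt N.$$
Then $\lambda\to\infty$ and $bp\to0$. From any state, choosing an edge leads to its outpost with probability $p$ and otherwise to its home.

Call an edge *flagged* if its home holds at most $b-2$ agents and its outpost holds at least two. The reward is one if no edge is flagged and no home holds more than $b$ agents. Otherwise it is zero.

Suppose that each edge is chosen by one agent. No home is then overfull. For an edge to be flagged, two of the $b$ agents using its home and two of the $b$ agents using its outpost must be at outposts. These two sets of agents have exactly one member in common. Distinguishing whether that member is at its outpost, we get
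$$1-\alpha^*\le N(b^2p^3+b^4p^4)=\lambda^{-1}+\lambda^{-4}\to0.$$

Now take a profile with at most $K$ teams and condition on the preceding actions. If more than $b$ agents use some home, it is overfull with probability at least $1-(b+1)p$. Otherwise exactly $b$ agents use each home. An edge is then flagged whenever two agents who chose it both reach its outpost. Lemma IV.1 and the counting fact give
$$\alpha_K\le(b+1)p+e^{-N/512}+e^{-\lambda^2/64}\to0.\qquad■$$

## V. Teams in a Mobile Sensor Network

In the reward collection problem of [1], nodes sense and deplete the same targets. Their trajectories are therefore dependent, and Assumption A(b) fails. Theorem III.3 still applies to missions of finite length, after a change of coordinates.

### A. Missions with a common signal

A *mission* lasts $\tau$ periods. In period $k$ the environment shows every node a signal $o_k$ from a finite set. Each node then delivers a load in $\{0,\ldots,B\}^M$. This load is determined by the node's policy, the signals $o_1,\ldots,o_k$, and the node's private randomness, which includes its initial state and the noise in its motion.

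The environment generates the signals, and a final payoff in $[0,1]$, from its own randomness and the total loads delivered so far. The random sources of the nodes are identically distributed, and all sources are independent. Let $W$ be the number of possible histories $(o_1,\ldots,o_k)$ with $1\le k\le\tau$. Define $\alpha_K$ and $\alpha^*$ using the expected payoff.

**Corollary V.1 (Missions)** *For every policy class and every $N$, (10) holds with the product $Mr$ in $\Delta$ replaced by:*

(a) *$M^2W^2$ in general;*

(b) *$M^2W\tau$ if the signals depend only on the environment's own randomness;*

(c) *$MW\tau$ if, in addition, the payoff is a convex combination, with fixed weights, of $[0,1]$-valued terms, each depending only on that randomness and on the loads delivered to one target.*

*Proof:* Fix the private randomness of a node and list the load it would deliver after each signal history. This gives a vector in $\{0,\ldots,B\}^{MW}$. The vectors of different nodes are independent, with laws determined by their policies.

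The sum of these vectors specifies the total load after every history. Together with the environment's randomness, it therefore determines the signals and the payoff. So the expected payoff has the form (2) in dimension $MW$, and (a) follows.

In (b), condition on the signal sequence. Only $M\tau$ coordinates then matter, so the reward has order $M\tau$. In (c), decompose further by target to obtain order $\tau$. ■

The dependence on $W$ cannot be removed. Let $M\ge10^4$, and apply Theorem IV.2(b) with $GM$ coordinates, order $M$ and $K=GM^2$. Interpret its $G$ blocks as regions. In the first period, the nodes choose their actions and move. In the second, the $M$ targets appear in a uniformly random region, and the nodes stationed there deliver their code vectors. The payoff is one if that block succeeds. The expected payoff equals the reward of Theorem IV.2, and $W=G+1$. Thus $(W-1)M^2$ teams can still lose $\kappa$.

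### B. Reward collection

Consider the model of [1] on a finite grid and over a finite horizon. Take capacities and target rewards to be nonnegative integers bounded independently of $N$. Let simultaneous visitors pool their capacities, and normalize the collected reward to $[0,1]$.

The signal consists of the target positions, their remaining rewards, and any capacity disturbance common to all nodes, assumed to have finite range. A node's measurements, motion and capacity are determined by the signals and its private randomness. Each target receives two loads, namely the number of its visitors and their total capacity. Corollary V.1(a) shows that a number of teams independent of $N$ achieves any prescribed accuracy. This holds for the softmax policies of [1] and for any other class of policies based on the same information. The bound is large, because $W$ can be exponential in $M\tau$.

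The bound is much smaller for patrols of fixed targets in which a node's motion and delivered capacity do not react to the remaining rewards. No signal is then needed, so $W=\tau$. Each target may still deplete and regenerate according to any rule based on its own loads. By Corollary V.1(c),
$$O\big(M\tau^2\epsilon^{-2}\log^2(2M\tau B/\epsilon)\big)$$
teams suffice for a loss of $\epsilon$ in the normalized reward. For such patrols, the number of teams need grow only almost linearly with the number of targets.

## VI. Conclusions

For independent agents coupled through bounded additive loads, the number of teams needed for a given accuracy does not grow with the number of agents. For a fixed small loss and polynomially bounded loads, its worst-case value is, up to logarithms, the number of targets times the number of targets that one reward term can involve. Randomness in the loads raises the requirement for general rewards from nearly linear to quadratic.

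Our results describe the best profile available to $K$ teams. We have not shown that an actor-critic method finds it, or that the recombination step can be carried out efficiently, and we have not modeled the communication radius. Two quantitative questions also remain. The term $\Delta^2$ in (11) is sharp up to logarithms, but we do not know whether the term $2\Delta\sqrt{1-\alpha^*}$ is needed. For point targets, the exponent of $M$ lies between $4/3$ and $2$.
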